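# Learning Equilibria From Samples in General-Sum Games: Online Learnability Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an equilibrium of an unknown game from independent samples of its loss functions. Each player's loss, as a function of that player's own action, belongs to a known class. The learner is centralized, sees every sampled game in full, and has unlimited computing power. No-regret dynamics solve the problem when the class is online learnable, but a single decision maker needs much less, and the condition required for several players was not known. We prove that coarse correlated and correlated equilibria are learnable if and only if the class is online learnable, already with two players. Thus learnability is characterized by the Littlestone dimension for binary classes, and by super-reflexivity for linear losses on a Banach space. At fixed accuracy, every class of Littlestone dimension $d$ has sample complexity between $\Omega(\log d)$ and $O(d)$, and both ends are attained. In particular, for $N$ ordered actions and losses of bounded variation we give a learner that uses $O(\log\log N)$ samples. This is optimal, and improves exponentially on the dependence on $N$ obtained from uniform convergence or regret minimization.

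## 1 Introduction

The payoffs of a game are often known only through data or simulation, and there are two standard ways to find an equilibrium from such observations. One estimates all payoffs uniformly and solves the empirical game (Vorobeychik, 2010; Areyan Viqueira et al., 2020). This requires control over the joint action space. The other lets each player run a no-regret algorithm on fresh samples (Nemirovski et al., 2009). This only restricts how a player's loss depends on that player's own action, but the restriction is a strong one: the class of loss functions must be learnable against an adversary.

Since the data are independent, and a learner need not process them sequentially, one may expect this requirement to be an artifact of the method. With one player it is: finite VC dimension suffices, and classes as simple as thresholds are not online learnable. Does finite VC dimension also suffice to learn an equilibrium? If not, what does? We show that online learnability is exactly the right condition. This leads to a second question: are no-regret dynamics also optimal in the number of samples? Here the answer is negative, and the saving can be exponential.

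To our knowledge neither question had been answered. Hanneke et al. (2021), Daskalakis and Golowich (2022), Assos et al. (2023) and Dagan et al. (2024) use the Littlestone dimension to prove that equilibria of infinite games exist, and to compute them from exact payoffs. The obstruction in that setting is the game of naming the larger number, which has no approximate equilibrium. Our hard instances have a similar structure, but they are finite, so that the difficulty is purely statistical. Ben-Porat and Tennenholtz (2019) learn equilibria of a particular family of prediction games under finite pseudo-dimension. For one decision maker with convex losses, Sridharan (2012) points out the gap between lower bounds based on Rademacher type and upper bounds based on martingale type. For games, we show that the martingale condition is the one that determines learnability. Our conclusion also parallels the theorem of Alon et al. (2019) that private learning requires finite Littlestone dimension, although we place no constraint on the learner.

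The lower bound has two steps. Random walks through a hard instance of the online problem yield loss functions that behave like indicators of the subtrees of a binary tree. We then hide an equilibrium at a leaf of this tree, and let each sample reveal most of the directions to it. The upper bound uses a nested binary search. Although the search adapts to the data, its output is supported, with high probability, on a short list of strategy profiles determined by the true game.

Section 2 defines the problem and records the guarantee given by regret minimization. Section 3 proves the converse. Section 4 treats ordered action sets, and Section 5 gives two further examples. Appendix A states the results we use from the literature, and Appendix B contains the proofs.

## 2 Learning Equilibria From Sampled Games

Let $A$ be a set of actions and let $\mathcal L\subset[0,1]^A$ be a nonempty class of loss functions. We work under the following condition.

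**Assumption 1.** The class $\mathcal L$ is convex, and $1-f\in\mathcal L$ whenever $f\in\mathcal L$. In particular, it contains the constant $1/2$.

An *$\mathcal L$-game* with $m$ players has finite nonempty action sets $A_1,\dots,A_m\subset A$ and losses $\ell=(\ell_1,\dots,\ell_m)$ such that every $\ell_i(\cdot,a_{-i})$ agrees on $A_i$ with a member of $\mathcal L$. The dependence on $a_{-i}$ is arbitrary. An *environment* is a distribution over $\mathcal L$-games with common action sets. We take it to be finitely supported, which avoids questions of measurability. Its mean $\bar\ell$ is again an $\mathcal L$-game.

A *learner*, possibly randomized, receives the action sets and the full loss tables of $n$ independent games from the environment. It returns a distribution $\mu$ on action profiles, whose quality is measured by

$$\operatorname{gap}(\mu)=\max_{i}\max_{b\in A_i}\Big(\mathbb E_{a\sim\mu}\big[\bar\ell_i(a)-\bar\ell_i(b,a_{-i})\big]\Big)_+ .$$

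Thus $\operatorname{gap}(\mu)\le\varepsilon$ means that $\mu$ is an $\varepsilon$-coarse correlated equilibrium of the mean game. The *minimax gap* is

$$\mathcal E_n(\mathcal L,m)=\inf_{\text{learners}}\ \sup_{\text{environments}}\ \mathbb E\operatorname{gap}(\mu),$$

where the supremum includes the choice of action sets. Replacing $b$ by $\phi(a_i)$ and maximizing over maps $\phi:A_i\to A_i$ defines the corresponding quantity $\mathcal E_n^{\rm CE}\ge\mathcal E_n$ for correlated equilibria. Lower bounds on $\mathcal E_n$ also apply to Nash equilibria, which are the special case of product distributions.

**Example 1 (Binary Classes).** For $H\subset\{0,1\}^{\mathcal X}$, let $A=H$ and let $\mathcal L_H$ be the convex hull of the functions $h\mapsto\mathbf 1[h(x)\ne y]$. Each player chooses a classifier and is tested on examples that may depend on the other players' choices. With one player, this is agnostic PAC learning.

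**Example 2 (Ordered Actions).** Let $A=[N]=\{1,\dots,N\}$, and let $\mathcal V_N$ consist of all $f\in[0,1]^N$ whose variation $\sum_x|f(x+1)-f(x)|$ is at most $1$. After scaling, this covers bids or prices with bounded payoffs that have a bounded number of monotone pieces. One player can learn at rate $O(n^{-1/2})$, uniformly in $N$.

### 2.1 Preliminaries

In the online problem on a finite set $A'\subset A$, a strategy chooses a distribution $w_t$ on $A'$ and then observes $f_t\in\mathcal L$. Its regret is $\sum_{t\le T}\langle f_t,w_t\rangle-\min_{b\in A'}\sum_{t\le T}f_t(b)$. Let $V_T$ be the supremum over $A'$ of the minimax regret. The *sequential Rademacher complexity* is

$$R_T=\sup_{(g_t)}\ \mathbb E\sup_{a\in A}\sum_{t=1}^T\omega_tg_t(a).$$

Here the $\omega_t$ are independent uniform signs, and $g_t\in\mathcal L-\frac12$ is *predictable*, meaning that it is a function of $\omega_1,\dots,\omega_{t-1}$.

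Both $V_T$ and $R_T$ are subadditive in $T$. Hence $V_T/T$ and $R_T/T$ converge to their infima. We write $\nu(\mathcal L)=\lim_TV_T/T$ and call $\mathcal L$ *online learnable* if $\nu(\mathcal L)=0$.

The *Littlestone dimension* of $H$ is the supremum of all $d$ for which there are predictable points $x_1,\dots,x_d$ such that every sign sequence $\omega$ admits an $h\in H$ with $h(x_t)=(1+\omega_t)/2$ for all $t\le d$.

### 2.2 An Upper Bound From Regret Minimization

The following guarantee is obtained by standard arguments.

**Proposition 1 (Online-to-Batch Conversion).** *For all $m,n\ge1$,*

$$\mathcal E_n(\mathcal L,m)\le\frac{3V_n}{n}+\sqrt{\frac{8\ln(m+1)}{n}}.$$

*If $\mathcal L$ is online learnable, then also $\mathcal E_n^{\rm CE}(\mathcal L,m)\to0$ for every $m$.*

## 3 Necessity of Online Learnability

### 3.1 A Lower Bound for Nested Families

For binary strings, $v\preceq b$ means that $v$ is a prefix of $b$. We call strings of length $L$ *leaves*.

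**Definition 1 (Nested Family).** Let $\gamma>0$. A *$\gamma$-nested family of depth $L$* consists of an action $a_b\in A$ for each leaf $b$, and a loss $f_v\in\mathcal L$ for each nonempty string $v$ of length at most $L$, such that

$$\Big|f_v(a_b)-\tfrac12+\gamma\,\mathbf 1[v\preceq b]\Big|\le\frac{\gamma}{48}\qquad\text{for all }v,b.$$

**Theorem 2 (Lower Bound for Nested Families).** *If $\mathcal L$ has a $\gamma$-nested family of depth $L\ge9$, then for all $m\ge2$ and $n\ge1$,*

$$\mathcal E_n(\mathcal L,m)\ge\frac{\gamma}{24}\min\Big\{1,\frac{\ln L}{11n}\Big\}.$$

In the hard game, a player gains by agreeing with a hidden leaf for longer than the opponent does. Every approximate equilibrium must therefore concentrate on that leaf. A sample erases the direction at each node with probability $1/3$. When $L$ is much larger than $3^n$, some direction on the true path is likely to be missing from all samples. The two subtrees below that node then look equally plausible.

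### 3.2 A Characterization of Learnability

Nested families appear to be a special structure, since they prescribe the value of every loss on every action. They are in fact present whenever online learning is hard.

**Proposition 3 (Existence of Nested Families).**

*(i) If $\gamma=\lim_TR_T/T>0$, then $\mathcal L$ has $\gamma$-nested families of every depth.*

*(ii) If $H$ has Littlestone dimension at least $13000L^2$, then $\mathcal L_H$ has a $\frac12$-nested family of depth $L$.*

Together with Theorem 2, this gives our main result.

**Theorem 4 (Equivalence With Online Learning).** *For all $m\ge2$ and $n\ge1$ we have $\mathcal E_n(\mathcal L,m)\ge\nu(\mathcal L)/48$. Consequently,*

$$\frac{\nu(\mathcal L)}{48}\le\lim_{n\to\infty}\mathcal E_n(\mathcal L,m)\le3\nu(\mathcal L),$$

*and the following are equivalent:*

*(i) $\mathcal L$ is online learnable;*

*(ii) $\mathcal E_n(\mathcal L,2)\to0$;*

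*(iii) $\mathcal E_n^{\rm CE}(\mathcal L,m)\to0$ for every $m$.*

### 3.3 Explicit Rates for Binary Classes

**Corollary 5.** *There are universal constants $c,C>0$ such that, if $H$ has VC dimension $d_0\ge1$ and Littlestone dimension $d<\infty$, then for all $m\ge2$ and $n\ge1$,*

$$c\min\Big\{1,\sqrt{\frac{d_0}{n}}+\frac{\ln d}{n}\Big\}\le\mathcal E_n(\mathcal L_H,m)\le C\sqrt{\frac{d+\ln m}{n}}.$$

*If $d=\infty$, then $\mathcal E_n(\mathcal L_H,m)\ge1/48$ for every $n$.*

For fixed $m$ and small fixed accuracy, the sample complexity thus lies between $\Omega(\log d)$ and $O(d)$. The upper end is attained by $H=\{0,1\}^d$, for which $d_0=d$. The next section shows that the lower end is attained as well.

## 4 Learning in Games With Ordered Action Sets

Consider the class $\mathcal V_N$ of Example 2. Uniform convergence and regret minimization both give sample bounds proportional to $\log N$. Generic methods for reusing data over $T$ adaptive rounds pay a factor $\sqrt T$ (Bassily et al., 2016), which is still polynomial in $\log N$ for no-regret dynamics. We now construct a learner that needs only $O(\log\log N)$ samples.

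### 4.1 Lifting to Distributions Over Deviations

Fix $\varepsilon\in(0,1)$. List the deviations $(i,b)$ with $b\in A_i$ in lexicographic order, and identify them with $[M]$, where $M\le mN$. Let $U$ be the set of distributions on $[M]$. For a $\mathcal V_N$-game $\ell$ and a product distribution $w$, define the regret vector

$$G_w(i,b)=\ell_i(w)-\ell_i(b,w_{-i}).$$

It takes values in $[-1,1]$ and has variation at most $m+2(m-1)=3m-2$.

For $u\in U$, let $w(u)$ be the product distribution in which player $i$ uses $u(\cdot\mid i)$, or a fixed action if $u$ gives that player no mass. In every game,

$$\langle G_{w(u)},u\rangle=0.\tag{1}$$

We seek a small set of product distributions such that every $u$ has a small inner product with one of their regret vectors. The minimax theorem then combines them into an equilibrium. This use of duality is due to Hart and Schmeidler (1989) and Papadimitriou and Roughgarden (2008). Our task is to find the set without overfitting.

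Put

$$k=\lceil6m/\varepsilon\rceil,\qquad h=\lceil\log_2(M+1)\rceil,\qquad\delta=2^{-k-2}\varepsilon,\qquad q_j=\frac{j}{k+1}.$$

Let $C_u(x)=u(\{1,\dots,x\})$, with $C_u(0)=0$. For $j\in[k]$ and $x\in[M]$, partition $U$ into the convex sets

$$U_j^-(x)=\{C_u(x-1)>q_j\},\quad U_j^0(x)=\{C_u(x-1)\le q_j\le C_u(x)\},\quad U_j^+(x)=\{C_u(x)<q_j\}.$$

The middle set consists of the distributions having $x$ as a $q_j$-quantile. In the first set all such quantiles are smaller than $x$, and in the last they are all larger.

For a sequence $\sigma=(x_1,\dots,x_j)$ with $j\le k$, let $P(\sigma)=\bigcap_{i\le j}U_i^0(x_i)$, with $P(\emptyset)=U$. We call $\sigma$ *full* if it has length $k$. For each full $\sigma$, fix $u_\sigma\in P(\sigma)$, or any $u_\sigma\in U$ if $P(\sigma)$ is empty, and put $w_\sigma=w(u_\sigma)$. These choices do not depend on the losses.

### 4.2 A Nested Search That Tolerates Noise

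We search for the $k$ quantiles by nested bisection. A hard choice of direction would be sensitive to sampling error, so we attach a continuous penalty to each direction.

Fix a binary search tree on $[M]$ with at most $h$ nodes on each path from the root. For $0\le j\le k$ let $\alpha_j=\varepsilon-2^{j-k-1}\varepsilon$, so that

$$\alpha_k=\varepsilon/2,\qquad\alpha_{j-1}=(\alpha_j+\varepsilon)/2,\qquad\alpha_0=\varepsilon-2\delta.$$

Given a game, define functions $\Phi_\sigma:U\to\mathbb R$ by downward recursion on the length of $\sigma$. For full $\sigma$, let

$$\Phi_\sigma(u)=\min\{\varepsilon,\langle G_{w_\sigma},u\rangle\}.$$

Now let $\sigma$ have length $j-1$, and write $\sigma y$ for its extension by $y$. When $y$ is a proper ancestor of $x$ in the search tree, let

$$B_\sigma(y,x)=\sup\{\Phi_{\sigma y}(u):u\in P(\sigma)\cap U_j^{\pm}(y)\},$$

where the sign is that of $x-y$, and $\sup\emptyset=-\infty$. Define

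$$\operatorname{pen}_\sigma(x)=\max_y\big(\varepsilon+\alpha_j-B_\sigma(y,x)\big),\qquad\Phi_\sigma(u)=\min_{x\in[M]}\max\{\Phi_{\sigma x}(u),\operatorname{pen}_\sigma(x)\}.\tag{2}$$

The first maximum is over the proper ancestors of $x$, and the root has penalty $-\infty$.

**Definition 2 (Active and Selected Sequences).** A node $x$ is *active for $\sigma$* if $\operatorname{pen}_\sigma(x)<\varepsilon$. A sequence is *active* if each entry is active for the prefix preceding it. A full sequence is *selected* if each of these $k$ penalties is at most $\alpha_0$.

**Lemma 6 (Size and Accuracy).** *In every $\mathcal V_N$-game, at most $h^k$ full sequences are active. Moreover, there is a distribution $\beta$ on the selected sequences such that every coordinate of $\sum_\sigma\beta_\sigma G_{w_\sigma}$ is at most $\alpha_0$.*

**Lemma 7 (Stability).** *Let $\ell$ and $\hat\ell$ be $\mathcal V_N$-games on the same action sets. Suppose that $\|G_{w_\sigma}-\hat G_{w_\sigma}\|_\infty\le\delta$ for every full $\sigma$ that is active in $\ell$. Then every sequence selected in $\hat\ell$ is active in $\ell$.*

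Lemma 7 places no accuracy requirement on any other profile. This is what allows a union bound over only $h^k$ events.

### 4.3 Optimal Dependence on the Number of Actions

The learner averages the sampled games, applies Lemma 6 to the average, and returns $\mu=\sum_\sigma\beta_\sigma w_\sigma$.

**Theorem 8 (Sample Complexity for Ordered Actions).** *Let $\zeta\in(0,1)$. This learner has $\operatorname{gap}(\mu)\le\varepsilon$ with probability at least $1-\zeta$ whenever*

$$n\ge\delta^{-2}\big(576m^2+8k\ln h+8\ln(1/\zeta)\big).$$

*For fixed $m\ge2$ and $0<\varepsilon<1/48$, the least $n$ with $\mathcal E_n(\mathcal V_N,m)\le\varepsilon$ is $\Theta(\log\log N)$ as $N\to\infty$.*

A class $H$ of $N$ distinct thresholds has Littlestone dimension $\lfloor\log_2N\rfloor$ and satisfies $\mathcal L_H\subset\mathcal V_N$. Hence the logarithm in the lower bound of Corollary 5 cannot be improved.

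**Remark.** The upper bound in Theorem 8 grows exponentially in $m/\varepsilon$. We do not know whether this can be made polynomial while keeping the dependence $\log\log N$.

## 5 Examples

### 5.1 Linear Losses on a Banach Space

Let $A$ be the unit ball of a Banach space $X$, and let $\mathcal L_X$ consist of the functions $(1+\langle\cdot,\xi\rangle)/2$ with $\|\xi\|_*\le1$. This class is online learnable exactly when $X$ is super-reflexive (Pisier, 1975; Sridharan and Tewari, 2010). By Theorem 4, the same condition characterizes the learnability of coarse correlated equilibria.

A single player who minimizes the empirical loss has gap at most $\|\hat\xi-\bar\xi\|_*$, the error of the sample mean. Its expectation is $O(n^{-1/2})$ when $X^*$ has Rademacher type 2. James (1978) constructed a nonreflexive space $Y$ of type 2, and $Y^{**}$ has type 2 by local reflexivity. On $X=Y^*$, one player therefore learns at the parametric rate, while the minimax gap for two players stays bounded away from zero.

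### 5.2 A Game That Is Zero-Sum on Average

The difficulty persists when only the noise is general-sum.

**Proposition 9.** *Let $N=2^L$ with $L\ge3(10n)^n$. For every learner with $n$ samples, there is an environment of two-player $\mathcal V_N$-games such that $\bar\ell_1+\bar\ell_2$ is constant and $\mathbb E\operatorname{gap}(\mu)\ge1/40$.*

## Appendix A Background From Learning Theory

Besides standard concentration inequalities and the finite minimax theorem, the proofs use the following results. The constants are universal.

**Fact A** (Rakhlin et al., 2015). $V_T\le2R_T$.

**Fact B** (Alon et al., 2021). If $H$ has Littlestone dimension $d$, then $R_T\le C\sqrt{dT}$ for the class $\mathcal L_H$.

**Fact C** (Dagan et al., 2024; see also Peng and Rubinstein, 2024). Suppose that a strategy has regret at most $\kappa T_0$ over $T_0$ rounds against a convex class of $[0,1]$-valued losses. Then for every integer $K\ge1$ there is a strategy whose swap regret $\max_\phi\sum_t\mathbb E_{a\sim w_t}[f_t(a)-f_t(\phi(a))]$ over $T=T_0^K$ rounds is at most $(\kappa+3/K)T$.

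**Fact D** (Devroye et al., 1996, Chapter 14). For the class of all binary functions on $d_0$ points, the minimax expected excess classification risk with $n$ examples is at least $c\min\{1,\sqrt{d_0/n}\}$.

## Appendix B Proofs of the Main Results

### Proof of Proposition 1

We use strategies with regret at most $V_n$. If the infimum is not attained, add an arbitrarily small constant and let it tend to zero.

In round $t$, player $i$ chooses $w_i^t$ and receives the loss $f_t=\ell_i^t(\cdot,w_{-i}^t)$, where $\ell^t$ is the $t$-th sample. The conditional mean of $f_t$ is $\bar f_t=\bar\ell_i(\cdot,w_{-i}^t)$. Following Nemirovski et al. (2009), consider an auxiliary copy of the strategy that receives the losses $(1+\bar f_t-f_t)/2$, which are admissible by Assumption 1. Denote its choices by $y_t$. For the point mass $e_b$ at any $b\in A_i$,

$$\sum_t\langle\bar f_t,w_i^t-e_b\rangle=\sum_t\langle f_t,w_i^t-e_b\rangle+\sum_t\langle\bar f_t-f_t,y_t-e_b\rangle+Z_i\le3V_n+Z_i,$$

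where $Z_i=\sum_t\langle\bar f_t-f_t,w_i^t-y_t\rangle$. This is a martingale with increments in $[-2,2]$, so $\mathbb E\max\{0,Z_1,\dots,Z_m\}\le\sqrt{8n\ln(m+1)}$. Returning $\mu=\frac1n\sum_t\bigotimes_iw_i^t$ proves the first claim.

For the second claim, fix $\kappa>0$ and $K$. Since $\nu(\mathcal L)=0$, Fact C applies with a horizon $T$ that does not depend on the action sets. Let every player use the resulting strategy, and in each round feed it the average $\hat f$ of $s$ fresh loss vectors with conditional mean $\bar f$. The auxiliary strategy, run within this batch, gives $\mathbb E\max_b(\hat f-\bar f)(b)\le2V_s/s$. The same bound holds for $\bar f-\hat f$. Replacing $\hat f$ by $\bar f$ changes a round's swap regret by at most the sum of these two maxima. Hence

$$\mathcal E_{sT}^{\rm CE}(\mathcal L,m)\le\kappa+3/K+4mV_s/s.$$

The minimax gap is nonincreasing in the sample size. Letting $s\to\infty$, and then $\kappa\to0$ and $K\to\infty$, completes the proof. ∎

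### Proof of Theorem 2

Additional players can be given a single action and constant loss, so let $m=2$. The actions $a_b$ are distinct, and we identify them with the leaves.

*The environment.* Draw independent uniform bits $\pi(v)$ for all strings $v$ of length less than $L$. Let $\theta$ be the leaf reached from the empty string by repeatedly passing from $v$ to $v\pi(v)$. A *table* $z$ shows each bit $\pi(v)$ independently with probability $2/3$, and erases it otherwise.

For a leaf $b$, let $v$ be its shortest proper prefix for which $\pi(v)$ is shown and $v\pi(v)\not\preceq b$. Put $c_z(b)=v\pi(v)$, or $c_z(b)=b$ if there is no such prefix. The table determines the game

$$\ell_1(a,b)=f_{c_z(b)}(a),\qquad\ell_2(a,b)=f_{c_z(a)}(b).$$

Let $\lambda=\min\{1,(\ln L)/(11n)\}$. Given $\pi$, the environment draws this game from a fresh table with probability $\lambda$. Otherwise it draws the game with constant loss $1/2$.

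*Approximate equilibria concentrate on $\theta$.* Let $p(a,b)=\Pr_z[c_z(b)\preceq a]$, and let $d(b)$ be the length of the longest common prefix of $b$ and $\theta$. Suppose that $b\ne\theta$, and call this common prefix $v$. If $\pi(v)$ is shown, then $c_z(b)=v\pi(v)$, which is a prefix of $a$ exactly when $d(a)>d(b)$. If it is erased, then $c_z(b)$ begins with the other child of $v$, so it can be a prefix of $a$ only when $d(a)=d(b)$. Thus, for $b\ne\theta$,

$$p(a,b)=\tfrac23\ \text{ if }d(a)>d(b),\qquad p(a,b)\le\tfrac13\ \text{ if }d(a)=d(b),\qquad p(a,b)=0\ \text{ if }d(a)<d(b).$$

Also $p(a,\theta)=\mathbf 1[a=\theta]$. It follows that $p(\theta,b)\ge2/3$ for all $b$, and that $p(a,b)+p(b,a)\le2/3$ unless $a=b=\theta$. Therefore

$$p(\theta,b)+p(\theta,a)-p(a,b)-p(b,a)\ge\tfrac23\,\mathbf 1[(a,b)\ne(\theta,\theta)].$$

The mean loss $\bar\ell_1(a,b)$ is within $\lambda\gamma/48$ of $\frac12-\lambda\gamma p(a,b)$, and symmetrically for player 2. Averaging the two players' gains from deviating to $\theta$ gives

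$$\operatorname{gap}(\mu)\ge\lambda\gamma\Big(\frac{1-\mu(\theta,\theta)}{3}-\frac1{24}\Big).\tag{3}$$

*The learner cannot locate $\theta$.* Let $\hat b$ be the first coordinate of a draw from $\mu$, so that $\mathbb E\mu(\theta,\theta)\le\Pr[\hat b=\theta]$. Let $Z$ be the set of strings of length less than $L$ whose bit appears in none of the sampled tables.

Condition on which samples use tables, on those tables, and on the randomness used to produce $\hat b$. Then $\hat b$ is fixed, and the bits indexed by $Z$ remain independent and uniform. If $\hat b$ has a prefix in $Z$, it equals $\theta$ with conditional probability at most $1/2$. Consequently,

$$\Pr[\hat b=\theta]\le\tfrac12+\Pr[\theta\text{ has no prefix in }Z].\tag{4}$$

Let $n'$ be the number of sampled tables. By Markov's inequality, $n'>\frac12\log_3L$ has probability at most $2\ln3/11<1/5$. Given $\pi$ and a value $n'\le\frac12\log_3L$, the last event in (4) has probability

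$$(1-3^{-n'})^L\le e^{-\sqrt L}\le e^{-3}.$$

Thus $\Pr[\hat b=\theta]\le\frac12+\frac15+e^{-3}<\frac34$. By (3), the expected gap is at least $\lambda\gamma/24$ on average over $\pi$, and hence for some $\pi$. ∎

### Proof of Proposition 3

Both parts use the same construction. Put $\eta=\gamma/48$, where $\gamma=1/2$ in part (ii). Take an integer $s$, predictable functions $g_1,\dots,g_{Ls}\in\mathcal L-\frac12$, and a map $\omega\mapsto a(\omega)$ from $\{\pm1\}^{Ls}$ to $A$. These will be chosen below. Define the block averages

$$X_j(\omega,a)=\frac1s\sum_{t=(j-1)s+1}^{js}\omega_tg_t(a),\qquad j\in[L].$$

For fixed $a$, the value $X_j(\omega,a)$ depends only on the first $js$ signs.

Attach an independent uniform block $\omega^v\in\{\pm1\}^s$ to every nonempty string $v$ of length at most $L$. Let $W(v)$ be the concatenation of the blocks attached to the nonempty prefixes of $v$, in order. Set

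$$a_b=a(W(b)),\qquad f_v=\tfrac12-X_{|v|}(W(v),\cdot).$$

Assumption 1 gives $f_v\in\mathcal L$.

Suppose that $v\not\preceq b$. Conditioning on all blocks except $\omega^v$ fixes $a_b$ and the first $(|v|-1)s$ signs of $W(v)$. Then $\frac12-f_v(a_b)$ is an average of $s$ martingale differences in $[-\frac12,\frac12]$. By Azuma's inequality and a union bound, the probability that Definition 1 fails for some such pair is at most

$$4^{L+1}e^{-2s\eta^2}.\tag{5}$$

For the pairs with $v\preceq b$, note that each $W(b)$ is uniform. The probability that Definition 1 fails for one of them is therefore at most

$$2^L\Pr\Big[\max_j|X_j(\omega,a(\omega))-\gamma|>\eta\Big].\tag{6}$$

It suffices to make the sum of (5) and (6) less than $1$.

*Part (ii).* Take $s=13000L$. Let $x_t$ be the predictable points in the definition of the Littlestone dimension, let $g_t(h)=h(x_t)-\frac12$, and let $a(\omega)$ be a hypothesis realizing $\omega$. Then every $X_j(\omega,a(\omega))$ equals $1/2$, so (6) vanishes. Since $2s\eta^2=s/4608>2.8L>(L+1)\ln4$, the quantity (5) is less than $1$.

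*Part (i).* Fix $0<\kappa<\eta/(10L2^L)$, and choose $r$ with $R_r\le(\gamma+\kappa)r$. Let $s\ge r/\kappa^2$ be a multiple of $r$ large enough that (5) is less than $1/2$. Since $R_{Ls}\ge\gamma Ls$, we can choose $(g_t)$ and $a(\cdot)$ so that the variables $Y_j=X_j(\omega,a(\omega))$ satisfy

$$\sum_j\mathbb EY_j\ge L(\gamma-\kappa).$$

Split block $j$ into $s/r$ consecutive pieces of length $r$. Then $Y_j$ is at most the average, over these pieces $I$, of the variables $\frac1r\sup_a\sum_{t\in I}\omega_tg_t(a)$. Each of them lies in $[-\frac12,\frac12]$, and its mean given the earlier signs is at most $R_r/r\le\gamma+\kappa$. Orthogonality of martingale differences gives

$$\mathbb E(Y_j-\gamma)_+\le\kappa+\sqrt{r/s}\le2\kappa.$$

Using $|y|=2y_+-y$, we obtain $\sum_j\mathbb E|Y_j-\gamma|\le5L\kappa$. By Markov's inequality, (6) is at most $5L2^L\kappa/\eta<1/2$. ∎

### Proof of Theorem 4

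Suppose that $\nu(\mathcal L)>0$. By Fact A, $\gamma=\lim_TR_T/T\ge\nu(\mathcal L)/2$. Apply Proposition 3(i) and Theorem 2 with $L\ge e^{11n}$ to get $\mathcal E_n\ge\gamma/24\ge\nu(\mathcal L)/48$. This also shows that (ii) implies (i). Proposition 1 gives the upper bound on the limit and shows that (i) implies (iii). Finally, (iii) implies (ii) because $\mathcal E_n\le\mathcal E_n^{\rm CE}$. ∎

### Proof of Corollary 5

The upper bound follows from Proposition 1 and Facts A and B.

For the lower bound, give player 1 a set of $2^{d_0}$ hypotheses shattering $d_0$ points, with the classification loss on a sampled example. Give the other players constant losses. Fact D yields $\mathcal E_n\ge c\min\{1,\sqrt{d_0/n}\}$. If $d<13000\cdot81$, this already implies the claim after adjusting $c$. Otherwise, apply Proposition 3(ii) and Theorem 2 with $L=\lfloor\sqrt{d/13000}\rfloor\ge9$. Here $\ln L$ is at least a constant multiple of $\ln d$, and the larger of the two lower bounds gives the claim. If $d=\infty$, we may take $L$ arbitrarily large. ∎

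### Proof of Lemma 6

We first prove two statements by downward induction on $|\sigma|$:

(a) $\Phi_\sigma\le\varepsilon$, and $\{u:\Phi_\sigma(u)>t\}$ is convex for every real $t$.

(b) $\Phi_\sigma\le\alpha_{|\sigma|}$ on $P(\sigma)$.

Statement (a) is clear for full sequences. Convexity of the superlevel sets is preserved by taking the maximum with a constant, and by taking finite minima. The bound $\Phi_\sigma\le\varepsilon$ follows by choosing the root in (2).

To prove (b) for a full $\sigma=(x_1,\dots,x_k)$, let $u\in P(\sigma)$ and $x\in[M]$. If $x\ge x_j$, both $C_u(x)$ and $C_{u_\sigma}(x)$ are at least $q_j$. If $x<x_j$, both are at most $q_j$. No $q_j$ lies strictly between them, so they differ by at most $1/(k+1)$. By (1) and summation by parts,

$$\langle G_{w_\sigma},u\rangle=\langle G_{w_\sigma},u-u_\sigma\rangle\le\frac{3m}{k+1}\le\alpha_k.$$

Now let $|\sigma|=j-1$ and $u\in P(\sigma)$. Search the tree for a $q_j$-quantile of $u$, going left at $y$ if $u\in U_j^-(y)$ and right if $u\in U_j^+(y)$. The search ends at a node $x'$ with $u\in P(\sigma x')$, and there $\Phi_{\sigma x'}(u)\le\alpha_j\le\alpha_{j-1}$. Let $x$ be the first node on this path with $\Phi_{\sigma x}(u)\le\alpha_{j-1}$. Every proper ancestor $y$ of $x$ satisfies $B_\sigma(y,x)\ge\Phi_{\sigma y}(u)>\alpha_{j-1}$. Hence

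$$\operatorname{pen}_\sigma(x)\le\varepsilon+\alpha_j-\alpha_{j-1}=\alpha_{j-1},$$

and (b) follows from (2).

We next count the active sequences. For $|\sigma|=j-1$, a node $x$ is active exactly when $B_\sigma(y,x)>\alpha_j$ for all its proper ancestors $y$. Since $B_\sigma(y,x)$ depends on $x$ only through its side of $y$, the ancestors of an active node are active.

Suppose that two children of a node $y$ were both active. Then $P(\sigma)$ would contain points $u^-\in U_j^-(y)$ and $u^+\in U_j^+(y)$ at which $\Phi_{\sigma y}>\alpha_j$. Some $u$ on the segment between them has $C_u(y-1)=q_j$, and therefore lies in $P(\sigma y)$. By (a), $\Phi_{\sigma y}(u)>\alpha_j$, which contradicts (b). The active nodes for $\sigma$ thus form a path of at most $h$ nodes, and at most $h^k$ full sequences are active.

Finally, let $u\in U$. By (b), $\Phi_\emptyset(u)\le\alpha_0$. Choosing a minimizer in (2) at each of the $k$ levels produces a selected $\sigma$ with $\Phi_\sigma(u)\le\alpha_0$. Since $\alpha_0<\varepsilon$, this means that $\langle G_{w_\sigma},u\rangle\le\alpha_0$. The minimax theorem, applied to the finite set of selected sequences and to $U$, yields $\beta$. ∎

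### Proof of Lemma 7

Throughout, "active" refers to $\ell$, and hats denote quantities computed from $\hat\ell$. We prove by downward induction that every active sequence $\sigma$ satisfies:

(a) $|\hat\Phi_\sigma-\Phi_\sigma|\le\delta$ on $U$.

(b) If $|\sigma|<k$ and $x$ is not active for $\sigma$, then $\widehat{\operatorname{pen}}_\sigma(x)\ge\varepsilon-\delta$.

For full sequences, (a) follows from the hypothesis. Let $|\sigma|=j-1$. If $x$ is not active, let $y$ be its first ancestor, starting from the root, with $B_\sigma(y,x)\le\alpha_j$. Then $y$ is active, so (a) holds for $\sigma y$. The set over which the supremum defining $B_\sigma(y,x)$ is taken does not depend on the game. Thus $\hat B_\sigma(y,x)\le\alpha_j+\delta$, which proves (b).

To prove (a), fix $u$ and put

$$T_x=\min\big\{\varepsilon,\max\{\Phi_{\sigma x}(u),\operatorname{pen}_\sigma(x)\}\big\}.$$

Since $\Phi_\sigma\le\varepsilon$, we have $\Phi_\sigma(u)=\min_xT_x$, and likewise with hats. If $x$ is active, so are all its ancestors, and the induction hypothesis gives $|\hat T_x-T_x|\le\delta$. If $x$ is not active, then $T_x=\varepsilon$, and $\hat T_x\in[\varepsilon-\delta,\varepsilon]$ by (b). This proves (a).

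If a full sequence is not active, its first inactive entry follows an active prefix. By (b), that entry has penalty at least $\varepsilon-\delta>\alpha_0$ in $\hat\ell$. The sequence is therefore not selected in $\hat\ell$. ∎

### Proof of Theorem 8

Fix a product distribution $w$. Let $G^1,\dots,G^n$ be its regret vectors in the sampled games, with average $\hat G_w$ and mean $G_w$. By the variation bound, each $G^t$ lies in $3m$ times the convex hull of the functions $\pm\mathbf 1[y\le\cdot]$, $y\in[M]$.

The quantity $\mathbb E_\omega\|\sum_t\omega_tG^t\|_\infty$ is convex in each $G^t$, so it is largest when all of them are scaled thresholds. After sorting the thresholds, it is at most $3m$ times the expected maximum absolute value of an $n$-step simple random walk. By Doob's inequality this is at most $6m\sqrt n$. Symmetrization gives

$$\mathbb E\|\hat G_w-G_w\|_\infty\le12m/\sqrt n\le\delta/2.$$

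Changing one sample changes the norm by at most $2/n$. McDiarmid's inequality therefore gives $\Pr[\|\hat G_w-G_w\|_\infty>\delta]\le e^{-n\delta^2/8}$.

The full sequences that are active in the mean game do not depend on the sample, and there are at most $h^k$ of them. With probability at least $1-\zeta$, all their regret vectors are estimated to within $\delta$. On this event, Lemma 7 shows that the learner uses only these sequences. By Lemma 6, its gap is at most $\alpha_0+\delta<\varepsilon$.

Applying this bound with accuracy $\varepsilon/2$ and $\zeta=\varepsilon/2$ shows that $O(\log\log N)$ samples give $\mathcal E_n\le\varepsilon$ for fixed $m$ and $\varepsilon$.

For the lower bound, let $L=\lfloor\log_2N\rfloor\ge9$, and identify the leaves, in lexicographic order, with the first $2^L$ actions. The leaves extending $v$ form an interval $I_v$, so the functions $\frac12-\frac12\mathbf 1_{I_v}$ form a $\frac12$-nested family in $\mathcal V_N$. By Theorem 2, $\mathcal E_n\le\varepsilon<1/48$ requires $n\ge(\ln L)/(528\varepsilon)$. ∎

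### Proof of Proposition 9

Order the leaves lexicographically. We use $\pi$, $\theta$, $d(\cdot)$ and tables as in the proof of Theorem 2, now with erasure probability $p=1/(10n)$. For a leaf $b$, let $v$ be its shortest proper prefix whose shown bit disagrees with $b$. Put

$$s_z(a,b)=\tfrac12\big(\mathbf 1[v\preceq a]+\mathbf 1[v\pi(v)\preceq a]\big),$$

or $s_z(a,b)=\frac12\mathbf 1[a=b]$ if there is no such prefix. Let $s^*$ be this function for the table with no erasures. Then $s^*(a,b)$ equals $1$, $\frac12$ or $0$ according as $d(a)$ is greater than, equal to or less than $d(b)$. In particular, $s^*(a,b)+s^*(b,a)=1$.

For $b\ne\theta$, let $e(\cdot,b)$ be the mean of $s_z(\cdot,b)$ given that the bit at the longest common prefix of $b$ and $\theta$ is erased. Let $e(\cdot,\theta)=s^*(\cdot,\theta)$. Then $\mathbb Es_z=(1-p)s^*+pe$.

With probability $q=2p/(1+2p)$, the environment takes $s=(s^*-e)/2$. Otherwise it takes $s=s_z$ for a fresh table. The losses are

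$$\ell_1(a,b)=\frac{1-s(a,b)}2,\qquad\ell_2(a,b)=\frac{1-s(b,a)}2.$$

Every $s(\cdot,b)$ has values in $[-1,1]$ and variation at most $2$, so these are $\mathcal V_N$-games. Since $(1-q)p=q/2$, the mean of $s$ is $(1-q)s^*$, and $\bar\ell_1+\bar\ell_2$ is constant. Averaging the two players' gains from deviating to $\theta$ gives

$$\operatorname{gap}(\mu)\ge\frac{1-q}{8}\big(1-\mu(\theta,\theta)\big).$$

With probability at least $1-nq\ge4/5$, all $n$ samples come from tables. This event is independent of $\pi$. Conditionally on it, (4) applies, and its last term equals $(1-p^n)^L\le e^{-3}$. Hence $\mathbb E\mu(\theta,\theta)\le\frac15+\frac12+e^{-3}<\frac34$. As $1-q\ge5/6$, the expected gap is at least $5/192>1/40$ for some $\pi$. ∎
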